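# Constant Shadow Prices in Dynamic Pricing Under Competition: A Short Proof and a Correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gallego and Hu (2014) state that every open-loop equilibrium of their capacity-constrained pricing game solves, at each instant, a one-shot game with time-invariant shadow prices. Their proof invokes the maximum principle for state-constrained control. We prove a corrected statement with one separating hyperplane in at most $m+1$ dimensions, where $m$ is the number of firms. We assume that the model is right-continuous in time and that a sold-out firm never faces negative demand. No convexity or differentiability is needed. The correction is that each firm's revenue carries a weight of zero or one. A linear duopoly shows that the published statement, in which the weight is always one, is false. Weight one is possible, with shadow prices constant over the whole horizon, exactly when some finite fine per oversold unit deters every deviation. We also recover the published statement for time-varying multinomial logit demand and for linear demand with substitutes, provided that coefficients and price bounds are right-continuous with left limits and prices are interior while stock lasts.

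*Keywords:* revenue management; oligopoly; open-loop equilibrium; shadow prices; needle variations; exact penalty

## 1. Introduction

An airline that sells a seat today cannot sell it tomorrow. Its fare also moves passengers to or from rival flights, whose seats are limited too. A pricing decision at one moment therefore affects what every firm can do later. The main structural result of Gallego and Hu (2014, Proposition 2) says that finitely many numbers summarize these effects. In an open-loop equilibrium, each firm acts as if it paid a fixed charge for every unit sold by each firm, and otherwise maximized current revenue.

Gallego and Hu derive this from the maximum principle with state constraints. They introduce costate trajectories, multiplier processes and jump conditions, and then eliminate them. The existence of the multipliers, which is the substance of the result, comes from the cited principle.

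We make two contributions. First, we obtain the multipliers directly. A firm can try finitely many alternative prices, each for a short time, and the effects on revenue and inventories add up. In equilibrium, no such experiment both raises revenue and saves stock at every firm that sells out. The effects thus form a convex cone that misses the open positive orthant, and a separating hyperplane supplies the shadow prices. The argument needs right-continuity in time and nonnegative demand at sold-out firms. The original proof also uses the latter condition.

Second, we correct the statement. The hyperplane may give revenue a weight of zero, and Example 1 shows that this can be unavoidable under all the assumptions of Gallego and Hu. Their proposition therefore cannot be proved as printed. Under our two conditions, we prove the weighted version for every equilibrium and determine exactly when the weight can be one. This yields the printed conclusion whenever the optimality conditions that open the original proof are valid. We do not revisit existence, uniqueness or the stochastic game.

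### 1.1. Literature Review

The closest work is Gallego and Hu (2014), to whom the model and the shadow-price structure are due. They cite the maximum principle from Hartl et al. (1995). Bourdin (2016) writes out a full proof of a state-constrained maximum principle, using Ekeland's variational principle, the Riesz representation theorem and Stieltjes equations. The principle attaches a nonnegative multiplier to the objective, which Gallego and Hu set to one. The possibility that such a multiplier vanishes is familiar from John (1948). We know of no earlier correction or second proof of their proposition.

A second line of research studies allocation under integral constraints. Zahl (1963) and Aumann and Perles (1965) characterize optimal allocations by pointwise conditions with constant multipliers. The general nonconvex theory uses Lyapunov's convexity theorem and measurable selection; see Sagara (2019). We use neither, and we handle the constraint on inventory at every date directly.

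Our devices are classical. Separating a cone of short "needle" variations goes back to McShane (1939) and Pontryagin et al. (1962). Dmitruk and Osmolovskii (2014) give a streamlined needle proof for endpoint constraints, based on smooth extension, the Lagrange multiplier rule and compactness. Here those steps are unnecessary, because demand does not depend on inventory and all constraints are inequalities. Our criterion for weight one is an exact-penalty condition, closely related to the calmness of Clarke and Rockafellar (see Burke 1991).

## 2. The Model

Let $D[0,T]$ denote the right-continuous functions with left limits, where prices may take the value $\infty$. We write $y^-=\max\{-y,0\}$.

There are $m$ firms and a sales horizon $[0,T]$. Firm $j$ starts with inventory $C_j>0$. At time $t$ and prices $\vec p$, it sells at rate $d_j(t,\vec p)$ and earns revenue at rate $r_j(t,\vec p)=p_jd_j(t,\vec p)$.

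### 2.1. Assumptions

We keep the price sets of Gallego and Hu. Their differentiability, pseudo-convexity and pseudo-concavity assumptions are not used.

**Assumption 1 (Price Set).** *Given the time and its rivals' prices, a firm chooses either a price in a nonempty compact interval of $\mathbb R_+$, on which its demand is nonnegative, or a choke price, at which its demand and revenue are zero. A firm without stock must post the choke price.*

### 2.2. The Differential Game

Fix a profile of price paths $\vec p^{\,*}$ and a firm $i$. With the rivals following their paths, let $A(t)$ be firm $i$'s *menu* at time $t$, that is, its price interval together with its choke price. For $p\in A(t)$, write $r(t,p)$ for firm $i$'s revenue rate and $d_j(t,p)$ for firm $j$'s demand rate.

A *plan* is a path $u\in D[0,T]$ with $u(t)\in A(t)$ along which these rates are integrable. It yields revenue and inventories

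$$J(u)=\int_0^T r(t,u(t))\,dt,\qquad x_j^u(t)=C_j-\int_0^t d_j(s,u(s))\,ds.$$

A plan is *feasible* if all $m$ inventories stay nonnegative and firms without stock post choke prices. Stars denote quantities along $\vec p^{\,*}$.

**Definition 1 (OLNE).** The profile $\vec p^{\,*}$ is an open-loop Nash equilibrium (OLNE) if, for every $i$, the path $p_i^*$ is a feasible plan that maximizes $J$ among feasible plans.

At an OLNE, each $x_j^*$ is continuous and nonincreasing. We impose two further conditions on each firm's problem.

**Assumption 2 (Sold-Out Firms).** *If $x_j^*(t)=0$, then $d_j(t,p)\ge0$ for all $p\in A(t)$.*

This is automatic for multinomial logit (MNL) demand. The original proof takes such a firm's demand to be zero. Example 2 shows that the condition cannot be dropped.

**Assumption 3 (Regularity in Time).** *The equilibrium rates are right-continuous. For each $t<T$ and $p\in A(t)$, some plan $u$ has $u(t)=p$ and rates that are right-continuous at $t$. Posting the choke price throughout is a plan.*

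This holds for linear and MNL demand when the coefficients, the choke price and the endpoints of the price interval lie in $D[0,T]$. For $u$, take the choke price or the projection of $p$ onto the current interval.

Gallego and Hu state no regularity in time. Some is needed for a conclusion about every instant, since changing demand at one instant changes no payoff. Remark 2 in the appendix treats measurable rates.

## 3. Equilibrium

Gallego and Hu (2014, Proposition 2) assert that every OLNE admits constants $\mu_{ij}\ge0$ with the following properties for each $i$.

- **(S1)** While $x_i^*(t)>0$, the price $p_i^*(t)$ maximizes $r(t,p)-\sum_j\mu_{ij}d_j(t,p)$ over $A(t)$.
- **(S2)** Once $x_i^*(t)=0$, the choke price maximizes the same expression, with each $\mu_{ij}$ replaced by a nonincreasing function of time with values in $[0,\mu_{ij}]$.
- **(S3)** $\mu_{ij}x_j^*(T)=0$ for all $j$.

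We read their "arg max" as asserting that the price is a maximizer. We omit the instant $t=T$, where the price affects no payoff.

### 3.1. Characterization

**Proposition 1 (Structure of OLNE).** *Let $\vec p^{\,*}$ be an OLNE, and let Assumptions 1–3 hold. For each firm $i$ there are constants $\mu_{i0}\in\{0,1\}$ and $\mu_{i1},\dots,\mu_{im}\ge0$, not all zero, that satisfy* (S3) *and*

$$p_i^*(t)\in\operatorname*{arg\,max}_{p\in A(t)}\Big\{\mu_{i0}\,r(t,p)-\sum_{j=1}^m\mu_{ij}\,d_j(t,p)\Big\}\quad\text{for every }t\in[0,T).\tag{1}$$

*The constants can be chosen with $\mu_{i0}=1$ if and only if there is a finite $\kappa\ge0$ such that*

$$J(u)-\kappa\sum_j\big(x_j^u(T)\big)^-\le J^*\quad\text{for every plan }u,\text{ feasible or not.}\tag{2}$$

*In that case* (S1)–(S3) *hold, and* (S2) *holds with the same constants $\mu_{ij}$.*

Condition (2) has a simple meaning. Suppose firm $i$ could ignore all inventory constraints and instead pay a fine $\kappa$ for each unit oversold in the market. For a large enough fine, it would keep its equilibrium path.

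Condition (2) asks no more than the original proof takes for granted. That proof starts from nonnegative, nonincreasing costates $\mu_{ij}(t)$ for which $p_i^*(t)$ maximizes $r-\sum_j\mu_{ij}(t)d_j$. They are constant while $x_j^*(t)>0$ and vanish if $x_j^*(T)>0$. Raising $\mu_{ij}(t)$ to $\mu_{ij}(0)$ matters only when firm $j$ is sold out. At such times $d_j^*=0$ and $d_j\ge0$, so the equilibrium price keeps its value and no other price gains. Hence (1) and (S3) hold with weight one, and so does (2).

### 3.2. Sufficient Conditions for Weight One

**Corollary 1 (Spare Stock and Bounded Rationality).** *In Proposition 1, we can take $\mu_{i0}=1$ in either of the following cases.*

(i) *Some plan $u$ has $x_j^u(T)>0$ for every $j$ with $x_j^*(T)=0$.*

(ii) *The path $p_i^*$ is optimal subject only to firm $i$'s own inventory constraint. Here we can also take $\mu_{ij}=0$ for all rivals $j$.*

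Posting the choke price throughout verifies (i) when no rival sells out. It also does so when firm $i$'s withdrawal strictly lowers the total sales of each rival that sells out, as with complements. Case (ii) describes the equilibria constructed in the existence proof of Gallego and Hu.

Case (i) fails in a stationary linear duopoly with substitutes in which both firms sell out at $T$, because whenever one firm sells less the other sells more. The next result covers such markets when prices are interior.

Firm $i$ faces *linear* demand if $d_j(t,p)=a_j(t)+b_j(t)p$ for all $j$, with $b_i<0$. The products are *substitutes* if $b_j\ge0$ for $j\ne i$. It faces *MNL* demand if

$$d_j=\frac{\lambda(t)\,y_j}{1+\sum_k y_k},\qquad y_i=\beta(t)e^{-\alpha(t)p},\qquad y_j=y_j(t)\ge0\ \ (j\neq i),$$

with $\lambda,\alpha,\beta>0$. The rivals' prices are absorbed into the coefficients.

**Proposition 2 (Linear and MNL Demands).** *In the setting of Proposition 1, let firm $i$ face linear or MNL demand. Suppose that the coefficients and the endpoints of its price interval are finite-valued functions in $D[0,T]$. Suppose also that $p_i^*(t)$ is interior to that interval whenever $t<T$ and $x_i^*(t)>0$. Then there are shadow prices for firm $i$ that satisfy* (S1) *and* (S3). *For MNL demand, and for linear demand with substitutes, they can be chosen to satisfy* (S2) *as well.*

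### 3.3. Examples

In both examples, a firm may post any nonnegative price at which its own demand is nonnegative. The demand systems satisfy all the assumptions of Gallego and Hu.

**Example 1 (Zero Weight).** Let $T=1$, $C_1=2$, $C_2=1/4$, and

$$d_1=1-p_1,\qquad d_2=1-p_2+tp_1.$$

Take $p_1^*=0$ and $p_2^*=3/4$, with firm 2 posting its choke price at $t=1$.

This is an OLNE. A plan $u$ of firm 1 leaves firm 2 with $x_2^u(1)=-\int_0^1tu(t)\,dt$, so every feasible plan of firm 1 is zero almost everywhere. If firm 2 sells at rate $q$, its revenue rate is $q(1-q)\le 1/16+q/2$. Its total revenue is therefore at most $3/16$, which $p_2^*$ attains.

Property (S1) would require $p=0$ to maximize

$$(p-\mu_{11})(1-p)-\mu_{12}(1/4+tp)$$

over $[0,1]$. The slope at $p=0$ is $1+\mu_{11}-\mu_{12}t$. Whatever the shadow prices, it is positive on an interval of times near zero, so (S1) fails. Assumptions 1–3 hold, and (1) is satisfied by $(\mu_{10},\mu_{11},\mu_{12})=(0,0,1)$.

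With nonlinear demand, the same failure occurs in a stationary market at interior prices. Replace $tp_1$ by $(p_1-1/4)^2$ and take $p_1^*=1/4$. The argument is unchanged, and the slope at $p_1^*$ is $1/2+\mu_{11}>0$.

**Observation 1.** Proposition 2 of Gallego and Hu (2014) is false as printed, even for linear demand.

**Example 2 (Negative Demand After Stockout).** Let $T=2$, $C_1=2$, $C_2=1/4$, and

$$d_1=1-p_1,\qquad d_2=a(t)-p_2+p_1,$$

where $a=3$ on $[0,1)$ and $a=1$ on $[1,2]$. Take $\vec p^{\,*}=(1/4,3)$ on $[0,1)$ and $\vec p^{\,*}=(1/2,3/2)$ on $[1,2]$. Firm 2 sells out at $t=1$. If firm 1 then cuts its price, the formula for $d_2$ turns negative. Suppose we allow this, contrary to Assumption 2.

The profile is an OLNE. Firm 1 must respect $\int_0^1p_1\,dt\le1/4$, so it earns at most $3/16+1/4$. At sales rate $q$, firm 2's revenue rate is at most $1/16+11q/4$ in the first period and $11q/4$ in the second, so it earns at most $3/4$. The profile attains both bounds.

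Firm 1 has stock left over, so (S3) gives $\mu_{11}=0$. Then (1) requires $\mu_{10}(1-2p)=\mu_{12}$ at both $p=1/4$ and $p=1/2$, which forces all the constants to vanish.

**Observation 2.** Without Assumption 2, both the printed statement and its weighted version can fail.

## 4. Conclusion

Shadow prices are constant because a unit of stock saved at one time can be used at another, so a single cone contains the effects of price changes at all times. Under Assumptions 1–3, one hyperplane supporting that cone prices the whole horizon. Revenue can be given positive weight exactly when a finite fine can replace the inventory constraints.

## Appendix. Proofs

Fix firm $i$, write $\mu_j$ for $\mu_{ij}$, and let $B=\{j: x_j^*(T)=0\}$.

The proof of Proposition 1 cites only finite-dimensional separation (Rockafellar 1970, §11), in this form: *if a convex cone $K\ni0$ is disjoint from a nonempty open convex set $O$, then some vector $\mu$ satisfies $\mu\cdot z\le0<\mu\cdot y$ for all $z\in K$ and $y\in O$.*

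**Proof of Proposition 1.** For $t<T$ and $p\in A(t)$, record the revenue gained and the stock saved by switching to $p$:

$$v(t,p)=\Big(r(t,p)-r^*(t),\ \big(d_j^*(t)-d_j(t,p)\big)_{j\in B}\Big).$$

Let $K\subset\mathbb R\times\mathbb R^B$ be the cone of finite nonnegative combinations of these vectors.

*Step 1. Every $z\in K$ is realized to first order.* Write $z=\sum_{k=1}^n w_kv(t_k,p_k)$ and $W_k=w_1+\dots+w_k$, with $W_0=0$. For small $\epsilon>0$, the intervals

$$I_k=[\,t_k+\epsilon W_{k-1},\ t_k+\epsilon W_k)$$

are disjoint and lie in $[0,T)$, even if some $t_k$ coincide. Let $u_\epsilon$ follow on $I_k$ the plan through $(t_k,p_k)$ given by Assumption 3, and follow $p_i^*$ elsewhere. Its inventories $x^\epsilon$ converge uniformly to $x^*$ as $\epsilon\downarrow0$. Since $I_k$ has length $\epsilon w_k$ and shrinks to $t_k$, right-continuity gives

$$\Big(J(u_\epsilon)-J^*,\ \big(x_j^\epsilon(T)\big)_{j\in B}\Big)=\epsilon z+o(\epsilon).\tag{3}$$

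*Step 2. No $z\in K$ has all components positive.* Suppose one does. For small $\epsilon$, (3) gives $J(u_\epsilon)>J^*$ and $x_j^\epsilon(T)>0$ for $j\in B$. For $j\notin B$, the last inequality follows from convergence.

To check earlier times, fix $j$. By continuity, there is a time $s$ with $x_j^*(s)>0$ that exceeds every $t_k$ with $x_j^*(t_k)>0$; take $s=0$ if there are none. For small $\epsilon$, uniform convergence gives $x_j^\epsilon>0$ on $[0,s]$. Moreover, each $I_k$ either ends before $s$ or lies where $x_j^*=0$. After time $s$, firm $j$'s demand is therefore nonnegative, by Assumption 2 on the intervals $I_k$ and by Assumption 1 off them. Hence $x_j^\epsilon\ge x_j^\epsilon(T)>0$ on $[s,T]$.

No firm ever runs out of stock, so $u_\epsilon$ is a feasible and profitable deviation. This is a contradiction.

*Step 3. Separation.* Separate $K$ from the open positive orthant. The vector $\mu=(\mu_0,(\mu_j)_{j\in B})$ is positive on that orthant, so it is nonnegative and nonzero. Set $\mu_j=0$ for $j\notin B$, which gives (S3). The inequalities $\mu\cdot v(t,p)\le0$ are exactly (1). If $\mu_0>0$, divide by it.

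*Step 4. The weight.* Integrating (1) along any plan $u$ and using (S3) gives

$$\mu_0\big(J(u)-J^*\big)+\sum_j\mu_jx_j^u(T)\le0.\tag{4}$$

If $\mu_0=1$, this yields (2) with $\kappa=\max_{j\ge1}\mu_j$.

Conversely, assume (2). Apply it to $u_\epsilon$, divide by $\epsilon$, and use (3). We get $z_0\le\kappa\sum_{j\in B}z_j^-$ for every $z\in K$. So in Step 3 we may replace the orthant by the larger open convex set

$$O=\Big\{y: y_0>\kappa\sum_{j\in B}y_j^-\Big\}.$$

It contains $(1,0,\dots,0)$, and therefore $\mu_0>0$.

Finally, with $\mu_0=1$, condition (1) is (S1) before stockout and (S2) afterward. ∎

**Remark 1.** If $p_i^*$ is optimal subject only to the constraints of a subset of firms that includes $i$, Steps 1–3 apply with $j$ restricted to that subset. The other shadow prices are then zero.

**Remark 2.** Assumption 3 can be relaxed at the cost of a null set of times. Let the rates be measurable in $t$ and continuous in $p$, and let the price interval be $[\ell(t),L(t)]$. Suppose that the choke price and the paths $(1-\theta)\ell+\theta L$, for rational $\theta\in[0,1]$, are plans. Almost every $t$ is a Lebesgue point of the rates of $p_i^*$ and of all these countably many plans. Generate $K$ from those times and plans only. Then (3) remains valid, and the proof goes through. Continuity in $p$ extends (1) to the whole menu, for almost every $t$.

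**Proof of Corollary 1.** (i) If $\mu_0=0$, then $\mu_j>0$ for some $j\in B$, and the given plan violates (4).

(ii) Apply Remark 1 to firm $i$ alone. If $\mu_0=0$, then $\mu_i>0$. Posting the choke price throughout leaves stock $C_i>0$ and violates (4). ∎

**Proof of Proposition 2.** Use firm $i$'s sales rate $q=d_i(t,p)$ as the variable. In both models,

$$d_j=d_j^*(t)+c_j(t)\,\big(q-q^*(t)\big),\qquad c_i=1,$$

and revenue is a concave function $R(t,q)$. For linear demand, $c_j=b_j/b_i$ and $R=q(q-a_i)/b_i$. For MNL demand, put $Y=1+\sum_{k\ne i}y_k$. Then $c_j=-y_j/Y$ for $j\ne i$, and

$$R=\frac q\alpha\log\frac{\beta(\lambda-q)}{Yq}.$$

Let $S=\{t<T:x_i^*(t)>0\}$, and set $g(t)=\partial_qR(t,q^*(t))$ on $S$. If $t\in S$ and $x_j^*(t)=0$, then $c_j(t)=0$, by Assumption 2 and because the price is interior.

*Step 1. Properties* (S1) *and* (S3). By right-continuity, each $t\in S$ starts an interval $[t,t+\delta)\subset S$ on which $q^*$ can be shifted by a fixed amount in either direction, with $\partial_q^2R$ bounded. Choose $\delta$ so small that every inventory positive at $t$ is still positive at $t+\delta$. Let $H$ be the vector space spanned by the indicators of all such intervals.

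For $h\in H$ and small $\epsilon>0$, the sales rate $q^*+\epsilon h$ comes from a plan. This plan changes revenue by $\epsilon\int gh+o(\epsilon)$, and it changes $x_j(T)$ by exactly $-\epsilon\int c_jh$.

Suppose $\int c_jh\le0$ for all $j\in B$. For each such $j$, the function $c_jh$ vanishes after some time $s$ with $x_j^*(s)>0$. For small $\epsilon$, the new inventory is positive up to $s$ and at least $x_j^*$ afterward. Inventories outside $B$ stay positive. The plan is thus feasible, and so $\int gh\le0$.

Farkas' lemma states that a linear functional that is nonpositive wherever finitely many others are all nonpositive is a nonnegative combination of them. Hence there are $\mu_j\ge0$, zero outside $B$, with $\int gh=\sum_j\mu_j\int c_jh$ for all $h\in H$. Shrinking the intervals gives $g(t)=\sum_j\mu_jc_j(t)$ for every $t\in S$. By concavity of $R$, this is (S1).

*Step 2. Property* (S2). Now suppose $c_j\le0$ for all $j\ne i$. Discard the constraints of rivals whose demand does not depend on firm $i$'s price at any $t<T$, since every plan satisfies them. Let $(\nu_0,\nu)$ be the constants given by Remark 1. If $\nu_0=1$, they already satisfy (S1)–(S3). Otherwise (1) reads

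$$\sum_j\nu_jc_j(t)\,\big(q-q^*(t)\big)\ge0\quad\text{for all }t<T\text{ and all available }q.\tag{5}$$

Prices are interior on $S$, so $\sum_j\nu_jc_j=0$ there.

We claim that $\nu_i>0$. If not, every $\nu_jc_j$ is nonpositive, and so each vanishes on $S$. Off $S$ we have $q^*=0\le q$, so each term in (5) is nonpositive and must vanish too. Any rival with $\nu_j>0$ is then unaffected by firm $i$ and was discarded. This contradicts $\nu\ne0$.

Replace the vector $\mu$ of Step 1 by $\mu+N\nu$, which preserves (S1) and (S3). Take $N$ so large that $\mu_i$ exceeds the upper endpoint of the price interval at all times. This is possible because finite-valued functions in $D[0,T]$ are bounded. After stockout, keep $\mu_i$ and lower the other shadow prices to zero. The objective becomes $(p-\mu_i)d_i(t,p)$, which is nonpositive on the price interval and zero at the choke price. This proves (S2). ∎

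## References

Aumann RJ, Perles M (1965) A variational problem arising in economics. *J. Math. Anal. Appl.* 11:488–503.

Bourdin L (2016) Note on Pontryagin maximum principle with running state constraints and smooth dynamics: Proof based on the Ekeland variational principle. arXiv:1604.04051.

Burke JV (1991) Calmness and exact penalization. *SIAM J. Control Optim.* 29(2):493–497.

Dmitruk AV, Osmolovskii NP (2014) On the proof of Pontryagin's maximum principle by means of needle variations. arXiv:1412.2363.

Gallego G, Hu M (2014) Dynamic pricing of perishable assets under competition. *Management Sci.* 60(5):1241–1259.

Hartl RF, Sethi SP, Vickson RG (1995) A survey of the maximum principles for optimal control problems with state constraints. *SIAM Rev.* 37(2):181–218.

John F (1948) Extremum problems with inequalities as subsidiary conditions. *Studies and Essays Presented to R. Courant on His 60th Birthday* (Interscience, New York), 187–204.

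McShane EJ (1939) On multipliers for Lagrange problems. *Amer. J. Math.* 61(4):809–819.

Pontryagin LS, Boltyanskii VG, Gamkrelidze RV, Mishchenko EF (1962) *The Mathematical Theory of Optimal Processes* (Interscience, New York).

Rockafellar RT (1970) *Convex Analysis* (Princeton University Press, Princeton, NJ).

Sagara N (2019) Optimality conditions for nonconvex variational problems with integral constraints in Banach spaces. arXiv:1902.09533.

Zahl S (1963) An allocation problem with applications to operations research and statistics. *Oper. Res.* 11(3):426–441.
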